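\documentclass{article}
\usepackage{times}
\usepackage[hidelinks]{hyperref}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Alg}{\textsc{CBwCap}}

\title{Incentivising Exploration for Contextual Bandits\\ under a Hard Cap on Payments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A platform shows item estimates and posts payments to $T$ myopic users, whose contexts are adversarial and are revealed only after they choose. The platform may withhold data, but its estimates must be calibrated and its total payout may never exceed a cap $B$. For a fixed number of items and a fixed dimension, we prove that the optimal Bayesian regret, in the worst case over priors, is
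\[
\tilde\Theta\big(\sqrt T+T^{2/3}B^{-1/3}\big)+Te^{-\Theta(B)}.
\]
A cap of order $\log T$ is therefore necessary and sufficient for polynomially sublinear regret, and it already gives regret $\tilde O(T^{2/3})$. Regret $\tilde O(\sqrt T)$ requires a cap of $\tilde\Omega(\sqrt T)$ under every disclosure policy. Our algorithm needs no covariate diversity, no warm start and no assumption on the prior.
\end{abstract}

\section{Introduction}\label{sec:intro}

A store, a booking site or a health app learns about an option only when a user picks it. Users pick what looks best today, so an option that makes a poor first impression may never be tried again. The platform has two remedies. It can offer discounts, and it can choose how much of its data to show. Both have limits: discounts come from a fund that cannot be overdrawn, and users will ignore estimates that are systematically misleading. We ask how much learning a given fund can buy when the two remedies are used together.

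Agrawal and Tulabandhula~\cite{AT20} formulated the payment problem as a linear contextual bandit with adversarial contexts, in which payments are posted before the context is seen. They use random payments of either sign to imitate the perturbed contexts under which greedy choices are known to learn~\cite{KMRWW18,BBK21}. After a forced warm start, they state $\tilde O(\sqrt T)$ bounds on regret and on net payments. They also argue that a fixed cap on payments rules out improving on explore-then-commit. They ask whether cheaper schemes exist, whether the warm start can be dropped, and what payments are necessary for a given regret.

Other work on payments mostly lets users see the data. Frazier et al.~\cite{FKKK14} characterise the tradeoff between reward and expected payments for discounted bandits with independent arms. Kannan et al.~\cite{KKMPRVW17} obtain sublinear payments for contextual bandits when the platform knows the user's state. Chen et al.~\cite{CFK18} need only constant expected payments, provided that every arm is the favourite of some fraction of users. Wang and Huang~\cite{WH18} and Wang et al.~\cite{WXLLW21} prove instance-dependent lower bounds of order $\log T$ on compensation. The latter also study a platform that has richer features than its users.

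A second line of work uses information and no money~\cite{KMP14,CH18,MSS20,SS21}. It has been extended to private types~\cite{IMSW19,KSG24}, linear rewards~\cite{S23,SchS25} and uncertain arrival times~\cite{RBR26}. Its guarantees against the best arm need assumptions on the prior, and this is unavoidable, since for some priors a good arm can never be explored for free. Sellke and Slivkins~\cite{SS21} point out that a warm start can be purchased, but its size again depends on the prior. To our knowledge, the optimal regret under a hard cap, for a platform that also controls information, was not known even for two arms without contexts.

\textit{Main contributions:} We determine this regret as a function of $T$ and $B$. Let $R^*(T,B)$ be the minimax Bayesian regret with $N\ge2$ arms, dimension $d\ge1$ and hidden adversarial contexts. Theorems~\ref{thm:all} and~\ref{thm:lower} give, for all $T\ge2$ and $B\ge1$,
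\begin{align}
R^*(T,B)&\le C N^{5/3}d^{4/3}\Big[\big(\sqrt T+T^{2/3}B^{-1/3}\big)\log^{5/3}T+Te^{-B/(280Nd)}\Big],\label{eq:upper}\\
R^*(T,B)&\ge C^{-1}\Big[\sqrt T+T^{2/3}B^{-1/3}+Te^{-7B}\Big],\label{eq:lower}
\end{align}
where $C$ is an absolute constant. Fix $N$ and $d$. First, regret $o(T)$ is possible exactly when $B\to\infty$, and regret $T^{1-\Omega(1)}$ exactly when $B=\Omega(\log T)$. Second, a cap of $O(\log T)$ achieves the explore-then-commit rate $\tilde O(T^{2/3})$ without forcing any user's choice. Under full disclosure this rate needs a cap of $\tilde\Omega(T^{1/3})$ (Remark~\ref{rem:full}). Third, for each $\gamma\in[1/2,2/3]$, the cap that is necessary and sufficient for regret $\tilde O(T^\gamma)$ is $T^{2-3\gamma}$, up to logarithmic factors.

\section{Problem Statement}\label{sec:problem}

Arm $i\in[N]$ has an attribute vector $\mu_i$ in the unit ball of $\R^d$. The tuple $\mu=(\mu_1,\dots,\mu_N)$ is drawn from a known prior $\nu$, which may correlate the arms in any way. User $t$ has a context $\theta_t$ in the unit ball. The sequence $\theta_1,\dots,\theta_T$ is arbitrary, is fixed before $\mu$ is drawn, and is unknown to the platform. Logarithms are natural, and $O(\cdot)$ hides absolute constants from here on.\\

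\noindent\textbf{User choice and reward model:} In round $t$, before seeing $\theta_t$, the platform displays estimates $\hat\mu^t=(\hat\mu^t_i)_{i\in[N]}$ and posts payments $\mathbf p^t\in[0,\infty)^N$. The user picks the arm $i_t$ that maximises $\theta_t\cdot\hat\mu^t_i+p^t_i$, with ties going to the smallest index. She is paid $p^t_{i_t}$ and obtains a reward $y_t\in[-1,1]$. Given $\mu$ and everything that precedes it, $y_t$ has mean $\theta_t\cdot\mu_{i_t}$.\\

\noindent\textbf{Feedback model:} After the round, the platform observes $\theta_t$, $i_t$ and $y_t$. Users see neither the history nor the platform's coin flips. We call a scheme \emph{honest} if, for every context sequence and every $t$,
\begin{equation}\label{eq:honest}
\E[\mu\mid\hat\mu^t,\mathbf p^t]=\hat\mu^t .
\end{equation}
Under an honest scheme, taking the display at face value is optimal for a Bayesian user who knows the scheme, her round and even the entire context sequence. The platform may withhold data, but it cannot deceive.\\

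\noindent\textbf{Learning objective:} A scheme \emph{respects the cap} $B$ if $\sum_{t}p^t_{i_t}\le B$ on every sample path. Its regret is
\[
R_T=\E\sum_{t=1}^T\Big(\max_i\theta_t\cdot\mu_i-\theta_t\cdot\mu_{i_t}\Big),
\]
where the expectation includes $\mu\sim\nu$. We set $R^*(T,B)=\sup\,\inf\,\sup R_T$. The outer supremum is over priors and reward distributions, the infimum is over honest schemes that respect the cap, and the inner supremum is over context sequences.

The timing and the choice rule are those of~\cite{AT20}. We differ in allowing any honest estimates in place of least squares estimates, which is why a prior is needed. We also forbid negative payments, bound the rewards and fix the contexts in advance.

\section{Algorithms and Guarantees}\label{sec:alg}

Our algorithm, \Alg{} (Algorithm~\ref{alg:cap}), secretly selects one of many branches at the start. In the \emph{paid branch} it hands out random coupons. These usually buy too few samples to learn from. With an exponentially small probability, however, the subsidised users are so lucky that later users try a new arm unpaid. An even rarer branch, \emph{level $0$}, imitates the displays of these lucky histories. It is too rare to change their meaning much, so it can explore for free. Levels $1,\dots,L$ then pass this ability upward, each level being twice as likely as the one below it.

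The number of levels can be polynomial in $T$. The main point of the analysis is that their total cost grows like $\sqrt L$ and not like $L$.

Hiding exploration behind exploitation and compounding it over time are ideas of~\cite{KMP14,CH18,MSS20,SS21}. An unlikely run of rewards is used to start exploration in~\cite{SS21}, and posterior samples serve as messages in~\cite{SS21,KSG24}. Our coupon odds are modelled on inverse gap weighting~\cite{AL99,FR20}. Luck plays the part that the optimistic tilt plays in~\cite{Z22}.\\

\noindent\textbf{Parameters:} Let $H=Nd\log(5T)$, and note that $H\ge2\log T+3$. Until Section~\ref{sec:other} we assume $70H\le B\le\sqrt T$, which implies $N\le T$. Let $\mathcal Z$ be the set of integer powers of two in $[T^{-1/2},2]$, and let $J=|\mathcal Z|=O(\log T)$. Put
\[
\kappa=\frac{B}{8JT},\quad
\alpha=\Big(\frac{B}{NHJT^2}\Big)^{1/3},\quad
\Lambda=\exp\frac{100\alpha NH}{\kappa},\quad
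L=\lceil\log_2(T^3\Lambda)\rceil .
\]
Then $\alpha\le1/2$ and $\log\Lambda=800/(\alpha^2T)$.

Every branch replaces $y_t$ by a bit $b_t$ that equals $1$ with probability $1/2+y_t/4$, and then forgets $y_t$. Given $\mu$, the past and $i_t$, this bit has mean $1/2+\theta_t\cdot\mu_{i_t}/4\in[1/4,3/4]$. All posteriors are computed from the bits.\\

\noindent\textbf{The paid branch:} A coupon $(i,z)$ offers a payment $z$ for arm $i$ and nothing for other arms. We write $\emptyset$ for no coupon. The \emph{record} $h_t$ lists the coupon, arm and bit of each round before $t$. It is \emph{live} if the values $z$ of its coupons add up to at most $B-2$.

At a live record, each coupon $(i,z)\in[N]\times\mathcal Z$ is drawn with probability $\kappa/(Nz)$, and otherwise there is no coupon. At other records there is no coupon. So a coupon appears with probability at most $2\kappa\sqrt T\le1/4$, and the expected value offered in a round is at most $\kappa J=B/(8T)$.

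Fix the context sequence. Let $P_\mu$ be the law of the record in the paid branch given $\mu$, and let $P=\int P_\mu\,d\nu(\mu)$. Let $\bar\mu(h)$ be the posterior mean of $\mu$ in that branch given the record $h$. Let $a(h_t)$ be the arm that user $t$ picks when the record is $h_t$ and there is no coupon.

\begin{definition}[Lucky records]\label{def:lucky}
For a given $\mu$, the law $Q_\mu$ generates a record round by round. At $h_t$, let $i^*$ be the smallest maximiser of $\theta_t\cdot\mu_i$, and put
\[
D_t=\theta_t\cdot\mu_{i^*}-\max_i\theta_t\cdot\bar\mu_i(h_t),\qquad
G_t=\theta_t\cdot\big(\mu_{i^*}-\bar\mu_{i^*}(h_t)\big)\in[D_t,2].
\]
Round $t$ is \emph{eligible} if $D_t>T^{-1/2}$, the record is live, and $\sum_{s<t}z_s\le24H/\alpha$. In that case $z_t\in\mathcal Z$ is the power of two with $G_t\le z_t<2G_t$. Otherwise $z_t=0$.

With probability $\alpha$, an eligible round is \emph{staged}: its entry is the coupon $(i^*,z_t)$, the arm $i^*$ and the bit $1$. A round that is not staged is generated as under $P_\mu$.

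Let $Q=\int Q_\mu\,d\nu(\mu)$. A record $h$ is \emph{plausible} if $Q(h)\le T\Lambda\,P(h)$.
\end{definition}

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwProg{myproc}{Procedure}{}{}
\textbf{Input:} prior $\nu$, horizon $T$, cap $B$.\;
Secretly select the paid branch with probability $1/T$, or level $k\in\{0,\dots,L\}$ with probability $w_k=(1-1/T)\,2^k/(2^{L+1}-1)$.\;
\For{$t=1$ \KwTo $T$}{
In the paid branch, draw a coupon (possibly $\emptyset$) and set $\sigma_t=(h_t,\text{coupon})$.\;
At level $k$, set $\sigma_t=\texttt{LevelSignal}(k)$.\;
Display $\hat\mu^t=\E[\mu\mid\sigma_t]$, and post the coupon if there is one.\;
Observe $\theta_t,i_t,y_t$, and draw $b_t$.\;
}
\myproc{\textnormal{\texttt{LevelSignal}$(k)$}}{
Draw $\tilde\mu=\tilde\mu^t$ from the posterior given the data collected so far.\;
Independently, go \emph{up} with probability $2/3$ and \emph{down} otherwise.\;
\emph{Up, $k<L$:} draw $c\in(0,1)$ with density $\frac2\pi\sqrt{(1-c)/c}$; return $(\tilde\mu,k,c)$.\;
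\emph{Up, $k=L$:} return $(\tilde\mu,L,0)$.\;
\emph{Down, $k>0$:} draw $c\in(0,1)$ with density $\frac2\pi\sqrt{c/(1-c)}$; return $(\tilde\mu,k-1,c)$.\;
\emph{Down, $k=0$:} simulate a record $\tilde h$ of $t-1$ rounds from $Q_{\tilde\mu}$; return $(\tilde h,\emptyset)$ if $\tilde h$ is plausible, and a dummy signal $\bot$ otherwise.\;
}
\caption{\Alg}\label{alg:cap}
\end{algorithm}

\begin{remark}
The expectation $\E[\mu\mid\sigma_t]$ averages over the secret branch. It is well defined by induction on $t$. The display rules and contexts of the rounds before $t$ determine the laws $P_\mu$ and $Q_\mu$ of $h_t$, as well as the law of the data at each level. These determine the joint law of $(\mu,\sigma_t)$. In particular, the display does not depend on $\theta_t$ or on later contexts.
\end{remark}

Write $\E_k$ for expectation conditional on level $k$. For a fixed round, let $u_k(\tilde\mu)=\E_k[\mu\mid\tilde\mu]$, and let $u_{k,i}(\tilde\mu)$ be its component for arm $i$. At every level, the posterior sample $\tilde\mu$ has marginal law $\nu$.

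\begin{lemma}\label{lem:honest}
\Alg{} is honest and respects the cap. Moreover:
\begin{enumerate}
\item[(a)] For a signal $(h,\text{coupon})$ with a coupon, the display is $\bar\mu(h)$. For a signal $(h,\emptyset)$, it satisfies $\|\hat\mu^t_i-\bar\mu_i(h)\|\le2/T$ for all $i$.
\item[(b)] For a signal $(\tilde\mu,k,c)$, the display is $(1-c)u_k(\tilde\mu)+c\,u_{k+1}(\tilde\mu)$, read as $u_L(\tilde\mu)$ when $k=L$. Given the last two entries of such a signal, $\tilde\mu$ has law $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
The pair $(\hat\mu^t,\mathbf p^t)$ is a function of $\sigma_t$, so the tower property gives~\eqref{eq:honest}. Coupons are worth at most $2$ and are drawn only at live records, so the cap holds.

Only the paid branch sends signals with a coupon. It sends $(h,\emptyset)$ with probability at least $3P(h)/(4T)$. Level $0$ sends this signal only if $h$ is plausible, and then with probability
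\[
w_0Q(h)/3\le2^{-L}T\Lambda P(h)/3\le P(h)/(3T^2).
\]
Given the signal, level $0$ therefore has probability at most $1/T$. This proves (a).

For $k<L$, levels $k$ and $k+1$ send $(\tilde\mu,k,c)$ with densities
\[
w_k\cdot\frac23\cdot\frac2\pi\sqrt{\frac{1-c}{c}}
\qquad\text{and}\qquad
2w_k\cdot\frac13\cdot\frac2\pi\sqrt{\frac{c}{1-c}}
\]
with respect to $d\nu(\tilde\mu)\,dc$. These are in the ratio $(1-c):c$. Within a level, the direction and $c$ are independent of $(\mu,\tilde\mu)$. Only level $L$ sends $(\tilde\mu,L,0)$. This proves (b).
\end{proof}

The next lemma shows that lucky records steer unpaid users towards arms that are good under $\mu$, and that such records are not too unlikely.

\begin{lemma}\label{lem:lucky}
Let $\mu\sim\nu$, and let the record be drawn from $Q_\mu$.
\begin{enumerate}
\item[(a)] For each $t$, the record $h_t$ is plausible with probability at least $1-1/T$.
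\item[(b)] $\displaystyle\E\sum_{t=1}^T\Big(\max_i\theta_t\cdot\mu_i-\theta_t\cdot\mu_{a(h_t)}\Big)\le\frac{24H}\alpha+O(\sqrt{HT})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Given $\mu$, the value $z_t$ is a function of $h_t$. On every path,
\begin{equation}\label{eq:zsum}
\sum_tz_t\le24H/\alpha+2\le25H/\alpha .
\end{equation}

(a) In an eligible round, a user who is offered $(i^*,z_t)$ does pick $i^*$. Indeed, she is shown $\bar\mu=\bar\mu(h_t)$, and
\[
\theta_t\cdot\bar\mu_{i^*}+z_t\ge\theta_t\cdot\mu_{i^*}>\max_i\theta_t\cdot\bar\mu_i .
\]
So under $P_\mu$ the staged entry has conditional probability $\omega\ge\kappa/(4Nz_t)$. Under $Q_\mu$, an eligible round multiplies $Q_\mu(h_t)/P_\mu(h_t)$ by a factor with conditional mean
\[
(1-\alpha)^2+2\alpha(1-\alpha)+\alpha^2/\omega\le\exp(4\alpha^2Nz_t/\kappa).
\]
Other rounds leave the ratio unchanged. By~\eqref{eq:zsum}, $\sum_hQ_\mu(h)^2/P_\mu(h)\le\Lambda$, where $h$ ranges over the possible records of a given length. Cauchy--Schwarz gives $Q(h)^2/P(h)\le\int Q_\mu(h)^2/P_\mu(h)\,d\nu(\mu)$. Hence $Q(h_t)/P(h_t)$ has mean at most $\Lambda$ under $Q$, and Markov's inequality proves (a).

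(b) Put $\xi_t=\theta_t\cdot(\mu_{a(h_t)}-\bar\mu_{a(h_t)}(h_t))$. We identify three events, each of probability at least $1-1/T$.

\emph{The prior covers $\mu$.} Partition the parameter space into at most $(5T)^{Nd}=e^H$ cells, within each of which every $\mu_i$ varies by at most $1/T$. If $\mu$ and $\mu'$ share a cell, their bit probabilities differ by a factor of at most $1+1/T$. Hence $P_\mu(h)\le eP_{\mu'}(h)$ for every $h$. With probability at least $1-1/T$, the cell of $\mu$ has prior mass at least $e^{-H}/T$, and then
\begin{equation}\label{eq:cover}
\log\big(P_\mu(h)/P(h)\big)\le1+\log T+H\qquad\text{for all }h.
\end{equation}

\emph{Luck and prediction errors are both evidence for $\mu$.} Let $X_t=\sqrt{P(h_t)/P_\mu(h_t)}$. For the arm $i$ played in round $t$, put $q=1/2+\theta_t\cdot\mu_i/4$ and $\bar q=1/2+\theta_t\cdot\bar\mu_i(h_t)/4$. Given that the round is not staged, and given its coupon, $X_{t+1}/X_t$ has mean
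\[
\sqrt{q\bar q}+\sqrt{(1-q)(1-\bar q)}\le1-(q-\bar q)^2/2 .
\]
With conditional probability at least $3/4$ there is no coupon, and then $q-\bar q=\xi_t/4$. In a staged round, since $q\le3/4$,
\[
X_{t+1}/X_t=\sqrt{1-G_t/(4q)}\le1-G_t/6\le1-z_t/12 .
\]
As $\alpha\le1/2$, it follows that
\[
\E[X_{t+1}/X_t\mid\mu,h_t]\le1-\frac{3\xi_t^2}{256}-\frac{\alpha z_t}{12}
\le\exp\Big(-\frac{\xi_t^2}{100}-\frac{\alpha z_t}{12}\Big).
\]
Thus $X_{T+1}\exp\sum_t(\xi_t^2/100+\alpha z_t/12)$ has mean at most $1$. With probability at least $1-1/T$ it is at most $T$. Together with~\eqref{eq:cover}, this gives
\begin{equation}\label{eq:evidence}
\sum_t\Big(\frac{\xi_t^2}{100}+\frac{\alpha z_t}{12}\Big)\le\log T+\frac{1+\log T+H}{2}\le2H .
\end{equation}

\emph{The fund lasts.} Let $F_t\in[0,2]$ be the coupon value in round $t$. Its conditional mean $m_t$ is at most $B/(8T)+\alpha z_t$. By convexity, the conditional mean of $e^{F_t/2}$ is at most $1+(e-1)m_t/2\le e^{m_t}$. By~\eqref{eq:zsum}, $\E\exp(\sum_tF_t/2)\le\exp(B/8+25H)$. So with probability at least $1-1/T$,
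\[
\sum_tF_t\le B/4+50H+2\log T\le B-2,
\]
where we used $B\ge70H$ and $H\ge2\log T+3$.

Suppose all three events hold. Every record is then live, and~\eqref{eq:evidence} gives $\sum_tz_t\le24H/\alpha$. So every round with $D_t>T^{-1/2}$ is eligible, and $D_t\le T^{-1/2}+z_t$ for all $t$. By Lemma~\ref{lem:honest}(a), the arm $a(h_t)$ maximises $\theta_t\cdot\bar\mu_i(h_t)$ to within $4/T$. The sum in (b) is therefore at most
\[
\sum_t\big(D_t+4/T+|\xi_t|\big)\le\sqrt T+24H/\alpha+4+\sqrt{200HT}.
\]
The failure of any of the three events adds at most $2T\cdot3/T=6$ to the expectation.
\end{proof}

We turn to the levels. Let
\[
\varepsilon_{k,t}=\E_k\Big[\big(\theta_t\cdot(\mu_{i_t}-\tilde\mu^t_{i_t})\big)^2\Big]
\]
be the error of level $k$'s sample on the arm that is actually played. We bound it by the confidence set argument of Russo and Van Roy~\cite{RV14}.

\begin{lemma}\label{lem:error}
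There is $W=O(Nd^2\log^2T)$ such that $\sum_t\varepsilon_{k,t}\le W$ for every level $k$.
\end{lemma}

\begin{proof}
We use Theorem~2 and Lemma~11 of~\cite{APS11}. Suppose that the regressors $x_s$ are predictable, that they and the parameter have norm at most $1$, and that the noise is conditionally $2$-sub-Gaussian. Let $V_t=I+\sum_{s<t}x_sx_s^\top$. Then, with probability at least $1-\delta$, for all $t$, the ridge estimate is within $1+2\sqrt{\log\det V_t+2\log(1/\delta)}$ of the parameter in the $V_t$-norm. Also, $\sum_{t\le T}\|x_t\|^2_{V_t^{-1}}\le2\log\det V_{T+1}\le2d\log(1+T)$.

Apply this to each arm $i$, with $x_s=\theta_s\mathbf 1\{i_s=i\}$, responses $(4b_s-2)\mathbf 1\{i_s=i\}$ and $\delta=1/(NT)$. Denote the matrices by $V_{t,i}$. The radii are at most some $\beta=O(\sqrt{d\log T})$.

The sample $\tilde\mu^t$ has the same joint law with the past data as $\mu$. So with probability at least $1-2/T$, both lie in all $N$ confidence sets of round $t$. In that case, whichever arm is played, the squared error is at most $4\beta^2\|\theta_t\|^2_{V_{t,i_t}^{-1}}$. It is always at most $4$. Summing over rounds gives the claim with $W=8\beta^2Nd\log(1+T)+8$.
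\end{proof}

Bounding the loss between each pair of adjacent levels separately would give regret of order $L\sqrt T$. The next lemma does better. The displayed value of the chosen arm can fall far only by crossing the gaps between the $N$ sampled values, and inside a gap the display must disagree with the sample. The proof adapts the Modica--Mortola lower bound on the energy of a phase transition~\cite{M87}.

\begin{lemma}\label{lem:path}
Let $f,v_0,\dots,v_L\in\R^N$. For integers $0\le k<L$ and $c\in[0,1]$, let
\[
g(k+c)=\max_i\big(f_i+(1-c)v_{k,i}+c\,v_{k+1,i}\big),
\]
and let $j=j(k,c)$ be the smallest maximiser. Then
\[
\Big(g(0)-\min_{[0,L]}g\Big)^2\le4N\sum_{k=0}^{L-1}\int_0^1\Big(\sqrt{\tfrac{1-c}{c}}\;v_{k,j}^2+\sqrt{\tfrac{c}{1-c}}\;v_{k+1,j}^2\Big)dc .
\]
\end{lemma}

\begin{proof}
Let $\phi(y)=\min_i|y-f_i|$ and $D=g(0)-\min g$. The function $g$ is continuous and piecewise linear, and its range contains an interval $I$ of length $D$. The set $\{y\in I:\phi(y)>r\}$ has measure at least $D-2Nr$. Therefore
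\[
\int_0^L\phi(g(s))\,|g'(s)|\,ds\ge\int_I\phi(y)\,dy\ge\int_0^{D/(2N)}(D-2Nr)\,dr=\frac{D^2}{4N}.
\]
At $s=k+c$, put $m=(1-c)v_{k,j}^2+c\,v_{k+1,j}^2$. By Jensen's inequality, $\phi(g(s))\le|g(s)-f_j|\le\sqrt m$. For almost every $s$ we have $g'(s)=v_{k+1,j}-v_{k,j}$, so Cauchy--Schwarz gives $|g'(s)|\le\sqrt{m/(c(1-c))}$. The product is at most $m/\sqrt{c(1-c)}$, which is the integrand in the statement.
\end{proof}

\begin{theorem}\label{thm:main}
Let $70Nd\log(5T)\le B\le\sqrt T$. For every prior, \Alg{} is honest and respects the cap $B$, and for every context sequence
\[
R_T=O\big(N^{5/3}d^{4/3}\,T^{2/3}B^{-1/3}\log^{5/3}T\big).
\]
\end{theorem}

\begin{proof}
Fix $t$, and let $\mathrm{OPT}_t=\E\max_i\theta_t\cdot\mu_i$. For each $\tilde\mu$, let $g_t$ be the function of Lemma~\ref{lem:path} with
\[
f_i=\theta_t\cdot\tilde\mu_i,\qquad v_{k,i}=\theta_t\cdot\big(u_{k,i}(\tilde\mu)-\tilde\mu_i\big).
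\]
Expectations of $g_t$ are over $\tilde\mu\sim\nu$. By Lemma~\ref{lem:honest}(b), the expected reward given a signal $(\tilde\mu,k,c)$ is $g_t(k+c)$, and for $k<L$ the user picks $j(k,c)$. Given only $k$ and $c$, her expected regret is thus at most $\mathrm{OPT}_t-\E\min g_t$, which is in particular nonnegative. Signals of other forms have total probability at most $1/T+w_0\le2/T$. Hence
\begin{equation}\label{eq:split}
R_T\le4+\sum_t\big(\mathrm{OPT}_t-\E g_t(0)\big)+\sum_t\E\big[g_t(0)-\min g_t\big].
\end{equation}

\emph{The first sum.} Condition on level $0$ going down in round $t$, and let $A=a(\tilde h)$. The pair $(\tilde\mu,\tilde h)$ has the law of $(\mu,h_t)$ in Lemma~\ref{lem:lucky}. Given $\tilde\mu$, the arm $A$ is independent of $\mu$. If $\tilde h$ is plausible, the user sees the same display as in the paid branch, so $i_t=A$. By Lemma~\ref{lem:lucky}(a), and since going down has probability $1/3$,
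\[
\E g_t(0)\ge\E[\theta_t\cdot u_{0,A}(\tilde\mu)]=\E[\theta_t\cdot\mu_A]
\ge\E[\theta_t\cdot\tilde\mu_A]-\sqrt{3\varepsilon_{0,t}}-2/T .
\]
By Lemmas~\ref{lem:lucky}(b) and~\ref{lem:error}, the first sum in~\eqref{eq:split} is at most $24H/\alpha+O(\sqrt{HT}+\sqrt{WT})$.

\emph{The second sum.} Jensen's inequality gives $v_{k,i}^2\le\E_k[(\theta_t\cdot(\mu_i-\tilde\mu_i))^2\mid\tilde\mu]$ for every $i$. Also, $j(k,c)$ is a function of $(\tilde\mu,k,c)$. Splitting $\varepsilon_{k,t}$ according to the direction and $c$, we obtain
\[
\varepsilon_{k,t}\ge\frac{4}{3\pi}\,\E\int_0^1\sqrt{\tfrac{1-c}{c}}\;v_{k,j(k,c)}^2\,dc
+\frac{2}{3\pi}\,\E\int_0^1\sqrt{\tfrac{c}{1-c}}\;v_{k,j(k-1,c)}^2\,dc ,
\]
where the first term is omitted for $k=L$ and the second for $k=0$. Summing over $k$ and applying Lemma~\ref{lem:path},
\[
\E\big[(g_t(0)-\min g_t)^2\big]\le6\pi N\sum_{k=0}^L\varepsilon_{k,t}.
\]
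By Cauchy--Schwarz and Lemma~\ref{lem:error}, the second sum in~\eqref{eq:split} is at most $\sqrt{6\pi NW(L+1)T}$.

Finally, $NW=O(H^2)$ and $(L+1)T=O(T\log T+\alpha^{-2})$. Therefore
\[
R_T=O\big(H\sqrt{T\log T}+H/\alpha\big).
\]
Substituting $H$ and $\alpha$, and using $\sqrt T\le T^{2/3}B^{-1/3}$, completes the proof.
\end{proof}

\subsection{Other Caps and Lower Bound}\label{sec:other}

Caps below $70H$ are handled by learning from a random sample of the users.

\begin{theorem}\label{thm:all}
The upper bound~\eqref{eq:upper} holds for all $T\ge2$ and $B\ge1$.
\end{theorem}

\begin{proof}
First let $B\ge70H$. If $\sqrt T\ge70H$, run \Alg{} with the cap $\min(B,\sqrt T)$. Otherwise, display the prior mean and never pay, which has regret at most $2T\le140H\sqrt T$. In both cases~\eqref{eq:upper} holds without its last term. Payments occur only in a branch that is selected at the start with probability at most $1/T$.

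Now let $B<70H$, and put $n=\lfloor e^{B/(70Nd)}/5\rfloor<T$. If $n<2$, then~\eqref{eq:upper} follows from $R_T\le2T$. Otherwise $B\ge70Nd\log(5n)$. The previous paragraph then gives a scheme for horizon $n$ with regret at most $R_n=O(N^{5/3}d^{4/3}n^{3/4})$ on every context sequence.

Split the $T$ rounds into $n$ nonempty consecutive blocks of length at most $\lceil T/n\rceil$. Independently choose a uniform round $\tau_j$ from each block $j$. Run the $n$-round scheme on the users $\tau_1,\dots,\tau_n$, ignoring all other feedback. Its $j$th display is available at the start of block $j$. Show that display throughout the block, and post the accompanying payments only in round $\tau_j$.

The cap is respected. Given $(\tau_1,\dots,\tau_n)$, the inner scheme faces a fixed context sequence, so honesty follows from the tower property. The round $\tau_j$ is independent of the triple formed by $\mu$, the branch and the $j$th display. Outside the paid branch, the expected regret of block $j$ therefore equals its length times the expected regret of round $\tau_j$. Hence
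\[
R_T\le\lceil T/n\rceil R_n+2T/n=O\big(N^{5/3}d^{4/3}\,Tn^{-1/4}\big).
\]
Since $n\ge e^{B/(70Nd)}/10$, this gives the last term of~\eqref{eq:upper}.
\end{proof}

The lower bound shows that both costs in the algorithm are unavoidable. A small fund can persuade users only with exponentially small probability, and that probability can then grow only at a limited rate.

\begin{theorem}\label{thm:lower}
The lower bound~\eqref{eq:lower} holds for all $N\ge2$, $d\ge1$, $T\ge2$ and $B\ge1$. It holds even if all users have the same known context and the platform may send arbitrary messages to Bayesian users.
\end{theorem}

\begin{proof}
Let every context be the same unit vector $\theta$, and let rewards be $\pm1$. Let $\mu_i=0$ for $i\ne2$. Let $\mu_2=\Delta\theta$ with probability $\rho\le1/2$, and $\mu_2=-\Delta\theta$ otherwise, where $\Delta\le1/2$. Write $\Prob_+$ and $\Prob_-$ for the laws of the interaction in the two cases. A pull of arm $2$ with reward $y$ multiplies the likelihood ratio $d\Prob_+/d\Prob_-$ by $e^{\lambda y}$, where $\lambda=\log\frac{1+\Delta}{1-\Delta}\le3\Delta$.

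Call a pull of arm $2$ \emph{cheap} if its payment is at most $\Delta/3$, and \emph{costly} otherwise. Every path has at most $3B/\Delta$ costly pulls. Write the likelihood ratio before round $t$ as $U_tV_t$, where $U_t$ collects the costly pulls and $V_t$ the cheap ones.

Let $C_t$ be the event of a cheap pull in round $t$. On this event the user weakly prefers arm $2$ to arm $1$, which is worth at least $0$ to her. So $\E[(\theta\cdot\mu_2+\Delta/3)\mathbf 1_{C_t}]\ge0$, that is,
\begin{equation}\label{eq:ic}
\Prob_+(C_t)\ge\frac{1-\rho}{2\rho}\,\Prob_-(C_t).
\end{equation}
This is the only property of the users that we need. We treat the three terms of~\eqref{eq:lower} separately.

\emph{The term $\sqrt T$.} This is the standard two-point argument. Take $\rho=1/2$ and $\Delta=1/(4\sqrt T)$. The relative entropy between the two laws is at most $T\lambda\Delta\le3/16$. By Pinsker's inequality, $\Prob_+(i_t\ne2)+\Prob_-(i_t=2)\ge2/3$ in every round. Hence $R_T\ge\sqrt T/12$.

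\emph{The term $Te^{-7B}$.} We may assume $B\le T/12$, since otherwise this term is at most $1$. Take $\Delta=1/2$ and $\rho=3^{-6B}/4$. Suppose that $t$ is the first round in which $C_t$ has positive probability. Then $V_t=1$ and $U_t\le3^{6B}$ almost surely, so $0<\Prob_+(C_t)\le3^{6B}\Prob_-(C_t)$. This contradicts~\eqref{eq:ic}. Arm $2$ is therefore pulled at most $6B$ times, and $R_T\ge\rho(T-6B)/2\ge Te^{-7B}/16$.

\emph{The term $T^{2/3}B^{-1/3}$.} Take $\rho=1/11$, and suppose that $B\Delta\le1/27$. Put $x_t=\Prob_+(C_t)$. By~\eqref{eq:ic}, $\Prob_-(C_t)\le x_t/5$. A change of measure gives $x_t\le4\Prob_-(C_t)+\Prob_+(U_tV_t>4)$. Hence
\begin{equation}\label{eq:x}
x_t\le5\,\Prob_+(U_t>2)+5\,\Prob_+(V_t>2).
\end{equation}
Under $\Prob_+$, each of $\log U_t$ and $\log V_t$ is the sum of a martingale with steps $\lambda(y-\Delta)$ and a drift of $\lambda\Delta$ per pull. For such a sum to exceed $\log2$, one of its two parts must exceed $1/3$.

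The drift of $\log U_t$ is at most $9B\Delta\le1/3$. Its martingale part has at most $3B/\Delta$ steps. The maximal Azuma--Hoeffding inequality therefore gives
\begin{equation}\label{eq:U}
\Prob_+\Big(\max_tU_t>2\Big)\le\exp\Big(-\frac{1}{486B\Delta}\Big).
\end{equation}
The expected number of cheap pulls before round $t$ is $\sum_{s<t}x_s$. Apply Chebyshev's inequality to the martingale part of $\log V_t$ and Markov's inequality to its drift:
\[
\Prob_+(V_t>2)\le(9\lambda^2+3\lambda\Delta)\sum_{s<t}x_s\le90\Delta^2\sum_{s<t}x_s .
\]
Substituting both bounds in~\eqref{eq:x}, induction on $t$ yields
\[
x_t\le5\exp\Big(-\frac{1}{486B\Delta}\Big)(1+450\Delta^2)^{t-1}
\le5\exp\Big(450\Delta^2T-\frac{1}{486B\Delta}\Big).
\]

Let $m=(T/B^2)^{1/3}$, so that $T^{2/3}B^{-1/3}=\sqrt{mT}$. If $m<110$, the bound $\sqrt T/12$ suffices. Otherwise take $\Delta=(BT)^{-1/3}/2000$. Then $B\Delta=1/(2000m)$ and $\Delta^2T=m/2000^2$, so $x_t\le5e^{-4m}\le1/10$. The number of costly pulls is at most $3B/\Delta=6000T/m^2\le T/2$. Under $\Prob_+$, arm $2$ is thus missed in at least $2T/5$ rounds on average. Hence $R_T\ge\frac1{11}\cdot\frac25\,\Delta T=\Omega(T^{2/3}B^{-1/3})$.
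\end{proof}

\begin{remark}\label{rem:full}
The last instance also shows what withholding data gains. Let $B\le\sqrt T/110$, $\rho=1/11$ and $\Delta=1/(2000B)$. If users see the whole history, a cheap pull requires $U_tV_t\ge5$, so the first one requires $U_t\ge5$. By~\eqref{eq:U}, this has $\Prob_+$-probability below $1/10$. There are at most $T/2$ costly pulls, so $R_T=\Omega(T/B)$. With a large enough logarithmic cap, full disclosure therefore has regret $\tilde\Omega(T)$, while \Alg{} has regret $\tilde O(T^{2/3})$.
\end{remark}

\section{Conclusion}

We determined how the regret of an honest platform depends on the horizon and on a hard cap on payments, up to logarithmic factors and the constant in an exponent. The result holds for arbitrary priors and hidden adversarial contexts. In a Bayesian version of the model of~\cite{AT20}, it answers the questions raised there about cheaper schemes, warm starts and payment lower bounds. Several questions remain.
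\begin{itemize}
\item Our bounds do not match in $N$ and $d$. The right polynomial factor, and the right constant in $Te^{-\Theta(B)}$, are open.
\item \Alg{} uses the exact prior and relies on exponentially unlikely branches. We make no claim that it is computationally efficient, or robust to errors in the prior.
\item Contexts that react to the history could reveal the secret branch. Our upper bound does not cover them.
\item Linearity is needed only for the covering number in Lemma~\ref{lem:lucky} and for Lemma~\ref{lem:error}. We do not know whether the same rate holds for every reward class of small metric entropy.
\end{itemize}

\end{document}
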